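# Local Combining Is Near-Optimal for Uncoded Over-the-Air Federated Learning With Blind Clients Over Rayleigh Cell-free Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning in a cell-free network scales only if each access point (AP) can work with little channel knowledge. We bound what this costs relative to centralized processing. We consider $N$ clients that have no instantaneous channel state information (CSI) and send uncoded updates over independent Rayleigh channels. Performance is the variance of an unbiased estimate of the average update, normalized so that error-free links give $1/N$. In the proposed scheme, the clients lower their powers according to the channel statistics, and each AP builds its combiner from one weighted sum of channel estimates. If the correlation matrices at each AP commute, as they do for single-antenna APs or uncorrelated antennas, the variance exceeds that of any centralized linear receiver with fixed powers by at most $6/N$. For arbitrary correlation and any fading-independent schedule, time sharing over a frame $\mathcal O(N)$ times longer comes within a factor of 4, after normalizing by the frame length. No client uses more power than under centralized processing. Both bounds hold for every geometry, network size and signal-to-noise ratio. With perfect CSI they also hold against nonlinear receivers, and the scheme then needs only one noiseless common pilot. No distributed linear receiver can bring the two constants below 1 and 2.

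## I. Introduction

In federated learning (FL), a central server (CS) trains a model by repeatedly averaging updates computed by its clients [2]. Over-the-air FL (OTA-FL) lets all clients transmit at once and estimates the average from the superposed signal [3]. Clients that do not know their channels are called blind. For such clients, the fading must be undone by the receive antennas [4].

Sifaou and Li [1] brought blind OTA-FL to cell-free massive MIMO [5], where the antennas are spread over many APs. They used the scalable architecture of [6], in which each AP tracks a bounded number of clients, together with maximum ratio combining (MRC) and a common transmit gain. They showed that the interference averages out if each AP hears boundedly many clients at comparable strength and the remaining gains vanish. They left the minimum mean-squared error (MMSE) receiver, power optimization and scheduling design as open directions.

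Behind these directions is one question: *how much accuracy does scalable processing give up?* The available evidence suggests a large loss. Centralized MMSE processing is far better than local processing for data transmission [7]. For over-the-air computation, Chen, Björnson and Fischione [8], [9] designed receivers for three levels of AP cooperation and found numerically that the centralized level is markedly more accurate. The local levels in [8] transmit at full power. Optimal distributed processing rules and their approximations are studied in [12]–[14]. We know of no earlier bound on the gap to centralized aggregation that holds for all networks.

We prove such a bound, with absolute constants. The main step is to reduce the transmit powers. A heuristic reason comes from the effective interference of Tse and Hanly [15]: in a large system, an MMSE receiver sees an interferer of power $s$ and signal-to-interference-plus-noise ratio (SINR) $\gamma$ as noise of power $s/(1+\gamma)$. If the clients actually used these lower powers, a receiver that cancels nothing would face the same disturbance. The strong clients would lose their high SINRs. This matters greatly for decoding their data, but little for averaging their noisy gradients.

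Large-system theory does not make this argument rigorous for cell-free networks. Deterministic equivalents and local laws [16], [17] require the channel energy to be spread over many entries, whereas a client may be heard by only a few antennas. Inversion-bias bounds for sketching [18] assume identically distributed samples and condition on a high-probability event. We instead prove two dimension-free upper bounds on the expected inverse of a Gaussian Gram matrix.

Our contributions are the following. They concern blind clients, uncoded transmission and independent Rayleigh fading.

- For commuting correlation matrices and any fixed powers, one fixed-point equation gives lower powers at which local combining is within $6/N$ of every unbiased centralized linear receiver (Theorem 1). Among fixed-power schemes, it is therefore asymptotically optimal when the clients greatly outnumber the antennas (Corollary 1).
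- For arbitrary correlation and any fading-independent schedule, local combining with time sharing is within a factor of 4 (Theorem 2). Both comparisons carry over to the leading term of the convergence bound for smooth, strongly convex losses (Theorem 3).
- Some loss is unavoidable for distributed linear receivers. Moreover, the bounded per-client CSI used in [1] can lose a factor of order $\sqrt N$ against a common pilot (Theorem 4).

Several ingredients are known. Combining with a sum channel appears in [4], [10], and a statistical matrix applied to a channel estimate is the bilinear equalizer of [11]. Our power iteration is monotone, like those of [24]. Lemma 4 adapts the barrier method of Marcus, Spielman and Srivastava [19], which builds on Gurvits [20]. The induction in Lemma 5 was suggested by the deletion recursions of [21], [22].

*Notation:* Bold letters denote vectors and matrices, $(\cdot)^H$ is the conjugate transpose, and $(\cdot)^*$ is the conjugate. We write $\preceq$ for the positive semidefinite order and $[n]=\{1,\dots,n\}$. Vector inequalities are entrywise, and $1/0=\infty$.

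Section II gives the model and the centralized benchmark. Section III presents the scheme and the main theorems. Section IV treats convergence, Section V gives lower bounds, and Section VI concludes.

## II. System Model

### A. Federated learning

The CS minimizes

$$F(\boldsymbol\theta)=\sum_{n=1}^N w_nF_n(\boldsymbol\theta),\qquad \boldsymbol\theta\in\mathbb R^d, \tag{1}$$

where $F_n$ is the loss of client $n$, $w_n>0$, and $\sum_n w_n=1$. Equal weights give $\|\mathbf w\|^2=1/N$.

In each round, the CS broadcasts the model without error. The uplink then uses a *frame* of $J$ slots. In each slot, a client sends a new stochastic update computed from the current model. The case $J=1$ is that of [1], and larger $J$ allows scheduling.

As in [1], pairs of real entries are packed into complex symbols, which are aggregated separately. For one such entry, let $x_{n,j}$ be the normalized symbol of client $n$ in slot $j$. An *input law* is any distribution under which these symbols are independent, $\mathbb E|x_{n,j}|^2\le1$, and $\mathbb E x_{n,j}=\bar x_n$ does not depend on $j$. The CS wants $\sum_n w_n\bar x_n$.

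### B. Cell-free massive MIMO

There are $L$ APs with $M$ antennas each, and each client has one antenna. The channel from client $n$ to AP $\ell$ is

$$\mathbf h_{n,\ell}=\hat{\mathbf h}_{n,\ell}+\tilde{\mathbf h}_{n,\ell},\qquad \hat{\mathbf h}_{n,\ell}\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Phi_{n,\ell}),\quad \tilde{\mathbf h}_{n,\ell}\sim\mathcal{CN}(\mathbf 0,\mathbf R_{n,\ell}-\boldsymbol\Phi_{n,\ell}). \tag{2}$$

Here $\hat{\mathbf h}_{n,\ell}$ is the part known to the network. All these vectors are independent across clients, APs and slots, independent of each other, and independent of the symbols. Different model entries may share a channel realization.

The matrices $\mathbf 0\preceq\boldsymbol\Phi_{n,\ell}\preceq\mathbf R_{n,\ell}$ are known and otherwise arbitrary. *Perfect CSI* means $\boldsymbol\Phi_{n,\ell}=\mathbf R_{n,\ell}$ for all $n,\ell$. The model of [1] is obtained by taking MMSE estimates for the clients that AP $\ell$ serves and $\boldsymbol\Phi_{n,\ell}=\mathbf 0$ for the others. As in the analysis of [1], the estimates of different clients are independent, so pilot contamination is not modeled.

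Dropping the index $\ell$ denotes stacking over the APs, so $\mathbf R_n$ and $\boldsymbol\Phi_n$ are block diagonal. In a slot with powers $\mathbf s=(s_1,\dots,s_N)$, the network receives

$$\mathbf y=\sum_{n=1}^N\sqrt{s_n}\,\mathbf h_nx_n+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I), \tag{3}$$

where $\sigma^2>0$ and the noise is independent of everything else. The power vectors $\mathbf s_1,\dots,\mathbf s_J$ of a frame may depend on the statistics, but not on the fading.

### C. The centralized benchmark

A centralized receiver computes an estimate $\hat x$ from all received signals and all channel estimates in the frame. It is *linear* if $\hat x=\sum_j\mathbf v_j^H\mathbf y_j$, where the $\mathbf v_j$ are arbitrary functions of the channel estimates.

We call a receiver *admissible* if it meets two conditions:

- It is unbiased: $\mathbb E\hat x=\sum_nw_n\bar x_n$ for every input law.
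- It is linear, or the CSI is perfect.

Its *aggregation variance* is

$$\Lambda=J\sup_{\text{input laws}}\operatorname{var}\hat x. \tag{4}$$

The factor $J$ makes frames of different lengths comparable. Averaging over error-free links gives $\Lambda=\|\mathbf w\|^2$.

For a power vector $\mathbf s$, define

$$\mathbf g_n=\sqrt{s_n}\,\hat{\mathbf h}_n,\qquad \mathbf K_n=s_n\boldsymbol\Phi_n,\qquad \mathbf B=\sigma^2\mathbf I+\sum_ns_n(\mathbf R_n-\boldsymbol\Phi_n). \tag{5}$$

The centralized MMSE SINR $\gamma_n$ and the *efficiency* $f_n$ of client $n$ are

$$\gamma_n=\mathbf g_n^H\Big(\mathbf B+\sum_{n'\ne n}\mathbf g_{n'}\mathbf g_{n'}^H\Big)^{-1}\mathbf g_n,\qquad f_n(\mathbf s)=\mathbb E\frac{\gamma_n}{1+\gamma_n}. \tag{6}$$

With $\mathbf A=\mathbf B+\sum_n\mathbf g_n\mathbf g_n^H$, we have $f_n=\mathbb E\,\mathbf g_n^H\mathbf A^{-1}\mathbf g_n$. In particular, $\sum_nf_n\le LM$.

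**Lemma 1.** *Every admissible receiver satisfies*

$$\Lambda\ge\Lambda_{\rm cen}(\mathbf s_1,\dots,\mathbf s_J):=\sum_n\frac{w_n^2}{\bar f_n},\qquad \bar f_n=\frac1J\sum_jf_n(\mathbf s_j). \tag{7}$$

*Proof.* Take all symbols to be $\mathcal{CN}(0,1)$. We may assume $\mathbb E|\hat x|^2<\infty$. Put $X_n=\sum_jx_{n,j}$.

Changing the symbols of client $n$ to $\mathcal{CN}(m,1-|m|^2)$ gives the likelihood ratio $1+m^*X_n+mX_n^*+o(|m|)$ in $L^2$. The mean of $\hat x$ becomes $w_nm$. Comparing first-order terms gives $\mathbb E[\hat xX_n^*]=w_n$.

Let $\hat x_{n,j}=\mathbf g_n^H\mathbf A^{-1}\mathbf y$, evaluated in slot $j$. Given the channel estimates, this is the linear MMSE estimate of $x_{n,j}$. With perfect CSI it is also the conditional mean. In both cases $x_{n,j}-\hat x_{n,j}$ is orthogonal to $\hat x$. Hence $\hat X_n=\sum_j\hat x_{n,j}$ satisfies $\mathbb E[\hat x\hat X_n^*]=w_n$.

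For $n\ne n'$, the symmetry $\mathbf g_n\mapsto-\mathbf g_n$ gives $\mathbb E\,\mathbf g_n^H\mathbf A^{-1}\mathbf g_{n'}=0$. The $\hat X_n$ are therefore orthogonal, with $\mathbb E|\hat X_n|^2=J\bar f_n$. Bessel's inequality gives (7). ∎

## III. Local Aggregation Over Cell-free Massive MIMO

### A. The receiver

For a power vector $\mathbf p$, define

$$\mathbf W_\ell(\mathbf p)=\Big(\sigma^2\mathbf I+\sum_np_n\mathbf R_{n,\ell}\Big)^{-1},\quad \rho_n(\mathbf p)=p_n\sum_\ell\operatorname{tr}\big(\boldsymbol\Phi_{n,\ell}\mathbf W_\ell(\mathbf p)\big),\quad e_n(\mathbf p)=\frac{\rho_n(\mathbf p)}{1+\rho_n(\mathbf p)}. \tag{8}$$

The quantities $\rho_n$ and $e_n$ are the local counterparts of $\gamma_n$ and $f_n$.

Consider a frame $\mathbf p_1,\dots,\mathbf p_J$ for which every $\bar e_n=\frac1J\sum_je_n(\mathbf p_j)$ is positive. In slot $j$, AP $\ell$ uses the combiner

$$\mathbf v_{\ell,j}=\mathbf W_\ell(\mathbf p_j)\sum_nc_{n,j}\hat{\mathbf h}_{n,\ell},\qquad c_{n,j}=\frac{w_n\sqrt{p_{n,j}}}{J\bar e_n\,(1+\rho_n(\mathbf p_j))}. \tag{9}$$

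It forwards the scalar $\mathbf v_{\ell,j}^H\mathbf y_{\ell,j}$. The CS adds these scalars over APs and slots to obtain $\hat x$.

Under the association of [1], the sum in (9) runs only over the clients that the AP serves. Under perfect CSI, it is the noiseless response to one pilot symbol in which every client $n$ sends $c_{n,j}$. No individual channel is then needed. In both cases the work per data symbol at an AP is one inner product of length $M$.

**Lemma 2.** *The receiver (9) is admissible, and its aggregation variance is*

$$\Lambda_{\rm loc}(\mathbf p_1,\dots,\mathbf p_J)=\sum_n\frac{w_n^2}{\bar e_n}. \tag{10}$$

*Proof.* Given the symbols, $\mathbf v_j$ and $\mathbf y_j$ are jointly circular Gaussian. The conditional mean of $\mathbf v_j^H\mathbf y_j$ is $\sum_na_{n,j}x_{n,j}$, where $a_{n,j}=w_ne_n(\mathbf p_j)/(J\bar e_n)$. Since $\sum_ja_{n,j}=w_n$, the estimate is unbiased.

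By the Gaussian fourth-moment formula, the conditional variance is the trace of the product of the two covariance matrices. Writing $\mathbf W_j=\mathbf W(\mathbf p_j)$ and $\mathbf C_j=\mathbf W_j(\sum_nc_{n,j}^2\boldsymbol\Phi_n)\mathbf W_j$, we get

$$\operatorname{var}\hat x=\sum_j\Big[\sum_na_{n,j}^2\operatorname{var}x_{n,j}+\operatorname{tr}\Big(\mathbf C_j\Big(\sigma^2\mathbf I+\sum_np_{n,j}\mathbb E|x_{n,j}|^2\mathbf R_n\Big)\Big)\Big]. \tag{11}$$

This is largest for symbols with zero mean and unit variance. The pair $(n,j)$ then contributes

$$a_{n,j}^2+c_{n,j}^2\operatorname{tr}(\boldsymbol\Phi_n\mathbf W_j)=\frac{w_n^2\,e_n(\mathbf p_j)}{J^2\bar e_n^2}.$$

Summing and multiplying by $J$ gives (10). ∎

**Remark 1.** Suppose the common pilot is observed with independent $\mathcal{CN}(\mathbf 0,\varepsilon\mathbf I)$ noise. The same calculation shows that the estimate stays unbiased and that slot $j$ adds at most $\varepsilon\operatorname{tr}\mathbf W_j$ to (11). Theorems 1 and 2 charge neither receiver for acquiring its CSI.

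### B. Power control

Let $\mathbf s$ be the powers of a centralized design, with $\mathbf K_n$ and $\mathbf B$ as in (5). For an integer $k\ge1$ and a set $\mathcal S$ of active clients, consider

$$q_n=\psi\Big(k\operatorname{tr}\Big(\mathbf K_n\Big(\mathbf B+\sum_{n'\in\mathcal S}q_{n'}\mathbf K_{n'}\Big)^{-1}\Big)\Big),\quad n\in\mathcal S,\qquad \psi(u)=\frac{2}{1+2u+\sqrt{1+4u^2}}. \tag{12}$$

The function $\psi$ decreases from $\psi(0)=1$. The right side of (12) is therefore continuous and nondecreasing in $\mathbf q$, with values in $(0,1]$. Iterating from $\mathbf q=\mathbf 1$ gives a nonincreasing sequence that converges to a positive solution.

Let $\mathbf p^{k,\mathcal S}$ have entries $q_ns_n$ on $\mathcal S$ and zero elsewhere. Then $\mathbf p^{k,\mathcal S}\le\mathbf s$. The computation involves the whole network, but it uses only statistics and $M\times M$ inverses. It is repeated only when the statistics change.

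### C. Comparison with centralized processing

We say that the correlations *commute* if, at each AP $\ell$, all the matrices $\mathbf R_{n,\ell}$ and $\boldsymbol\Phi_{n,\ell}$, $n\in[N]$, commute with one another. This holds for every network of single-antenna APs. It also holds for the uncorrelated multi-antenna model, with any path loss and shadowing.

**Theorem 1.** *Suppose the correlations commute. For any power vector $\mathbf s$, the powers $\mathbf p=\mathbf p^{3,[N]}\le\mathbf s$ satisfy*

$$\frac1{\rho_n(\mathbf p)}\le\frac1{\mathbb E\gamma_n}+6\qquad\text{for every }n, \tag{13}$$

*where $\gamma_n$ is the centralized MMSE SINR at the powers $\mathbf s$. Consequently, with one slot per round,*

$$\Lambda_{\rm loc}(\mathbf p)\le\Lambda_{\rm cen}(\mathbf s)+6\|\mathbf w\|^2. \tag{14}$$

The proof is in Appendix A. The entire benefit of centralization is thus at most six times the variance that error-free links already incur.

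**Corollary 1.** *Suppose the correlations commute and the weights are equal. Let $\mathcal P$ be a set of power vectors that is closed under lowering entries. Let $\Lambda^\star$ be the infimum of $\Lambda$ over all single-slot schemes with powers in $\mathcal P$ and an admissible receiver. Then*

$$\Lambda^\star\le\inf_{\mathbf p\in\mathcal P}\Lambda_{\rm loc}(\mathbf p)\le\Lambda^\star+\frac6N\le\Big(1+\frac{6LM}{N}\Big)\Lambda^\star.$$

*Proof.* The first two inequalities follow from Lemmas 1 and 2 and Theorem 1. For the last, $\sum_nf_n\le LM$ and (7) give $\Lambda^\star\ge1/(LM)$. ∎

The set $\mathcal P$ may encode per-client budgets, a total energy budget, or both. When $N/(LM)\to\infty$, the relative loss vanishes uniformly over all geometries and budgets.

We next remove the assumption on the correlations and allow the benchmark to schedule its clients.

**Theorem 2.** *Let the correlations be arbitrary, and fix $\mathbf s$. Let $\mathcal S$ contain each client independently with probability $\pi/4$. Then*

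$$\mathbb E_{\mathcal S}\,e_n(\mathbf p^{1,\mathcal S})\ge\frac{\pi}{12}f_n(\mathbf s)\qquad\text{for every }n. \tag{15}$$

*Moreover, in any frame $\mathbf s_1,\dots,\mathbf s_J$, each slot $j$ can be replaced by $23(N+1)$ slots with powers at most $\mathbf s_j$, so that the new frame satisfies*

$$\Lambda_{\rm loc}\le4\,\Lambda_{\rm cen}(\mathbf s_1,\dots,\mathbf s_J). \tag{16}$$

The proof is in Appendix D. No client's peak or average power increases. Because of the normalization in (4), the comparison is at equal numbers of channel uses and gradient evaluations.

**Remark 2.** The powers in both theorems do not depend on $\mathbf w$. Lemmas 1 and 2 also hold for complex weights, with $|w_n|^2$ in place of $w_n^2$ and $w_n^*$ in (9). A biased linear receiver is unbiased for some other weights. It can therefore be replaced by a local receiver with the same bias, with (14) or (16) holding for those weights.

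**Remark 3.** Inequality (13) also applies to data transmission. The per-client combiners $\mathbf W_\ell\hat{\mathbf h}_{n,\ell}$ have use-and-then-forget SINR $\rho_n$. With commuting correlations, they achieve at least $\log(1+\bar\gamma_n/(1+6\bar\gamma_n))$, where $\bar\gamma_n=\mathbb E\gamma_n$. The usual centralized MMSE rate $\mathbb E\log(1+\gamma_n)$ is at most $\log(1+\bar\gamma_n)$. The ratio of these two bounds tends to one as $\bar\gamma_n\to0$.

## IV. Convergence Analysis

### A. Preliminaries

Let $\Theta\subset\mathbb R^d$ be closed and convex, with $d$ even, and let $\boldsymbol\theta^\star$ minimize $F$ over $\Theta$.

**Assumption 1.**

(i) The function $F$ is $\mu$-strongly convex and $\mathcal L$-smooth on $\mathbb R^d$.

(ii) At each $\boldsymbol\theta\in\Theta$, the stochastic gradients are drawn independently across clients, slots and rounds. Those of client $n$ have mean $\nabla F_n(\boldsymbol\theta)$ and second moment at most $G^2$.

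In each slot, every active client packs one stochastic gradient into $d/2$ symbols and multiplies them by $\sqrt{d/2}/G$. Its expected power, averaged over these symbols, is then at most $p_{n,j}$. The CS applies (9) to each symbol and undoes the scaling to obtain $\hat{\mathbf u}(t)$. It sets $\boldsymbol\theta(t+1)$ to the projection of $\boldsymbol\theta(t)-\eta_t\hat{\mathbf u}(t)$ onto $\Theta$.

### B. Convergence results

**Theorem 3.** *Under Assumption 1, let $\boldsymbol\theta(0)\in\Theta$, $\nu=\mathcal L/\mu$ and $\eta_t=1/(\mu(t+\nu))$. After $T\ge1$ rounds of $J$ slots,*

$$\mathbb E\|\boldsymbol\theta(T)-\boldsymbol\theta^\star\|^2\le\Big(\frac{\nu-1}{T+\nu-1}\Big)^2\|\boldsymbol\theta(0)-\boldsymbol\theta^\star\|^2+\frac{G^2\Lambda_{\rm loc}}{\mu^2JT}. \tag{17}$$

This follows from Lemma 2 and the standard stochastic gradient recursion, as shown in Appendix E.

The leading term depends on the network only through the aggregation variance, and $JT$ is the total number of slots. By Lemma 1, no admissible receiver has aggregation variance below $\Lambda_{\rm cen}$. Under Theorem 1, the leading term exceeds its value at $\Lambda_{\rm cen}$ by at most $6G^2\|\mathbf w\|^2/(\mu^2T)$. Under Theorem 2, it is at most four times that value for the same number of slots. The longer frame does slow the decay of the first term.

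**Remark 4.** The interference term in [1, Theorem 1] contains a worst-case near–far ratio divided by $N$. The last step of [1, Appendix B] bounds a sum over $N$ clients by the bound for one client, so that calculation supports the ratio without the division. Our results do not use that theorem, and (14) and (16) contain no near–far ratio.

## V. Limits of Distributed Processing

Call a linear receiver *distributed* if the combiners of each AP depend only on that AP's own channel estimates and on the statistics. This class includes (9), MRC, and local MMSE combining with statistical weights at the CS.

**Theorem 4.** *Let $L=N$, $M=1$, $\mathbf R_{n,\ell}=1$ for all $n,\ell$, and $w_n=1/N$.*

*(i) With perfect CSI, a single-slot admissible linear receiver attains $\Lambda\to1/N$ as the common power grows. Every admissible distributed receiver, with any frame and any powers, has $\Lambda\ge(2N-1)/N^2$.*

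*(ii) Suppose each AP knows the channels of a fixed set of at most $S\ge1$ clients and has no CSI for the others. Every admissible centralized linear receiver, with any frame and any powers, has*

$$\Lambda\ge\frac1{S+1+2\sqrt{SN}}.$$

*In contrast, (9) with one noisy common pilot attains $\Lambda\le5/N$ when every client uses power $\sigma^2/N$ for both pilot and data.*

The proof is in Appendix F. By part (i), the best universal constant lies between 1 and 6 in (14), and between 2 and 4 in (16). Part (ii) shows that the choice of CSI matters. On this network, one sum of channels per AP is better, by a factor of order $\sqrt N$, than any bounded number of individual channels.

## VI. Conclusion

For blind, uncoded OTA-FL over independent Rayleigh channels, statistical power control recovers nearly all the accuracy of centralized processing. The loss is at most $6\|\mathbf w\|^2$ for commuting correlations and fixed powers. With time sharing, it is at most a factor of 4 for arbitrary correlations and fading-independent schedules. Neither bound depends on the size or geometry of the network.

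We have not proved the additive bound for noncommuting correlations. Such a bound would remove the long frame from Theorem 2, at the cost of a different constant. Other open problems are the sharp constants and a comparison that charges both receivers for their pilots. Coded transmission and instantaneous CSI at the clients are outside our benchmark.

## Appendix A: Proof of Theorem 1

We compare both receivers with a polynomial. For a function $Q$ of a Hermitian matrix, let $\partial_{\mathbf U}Q(\mathbf X)=\frac{d}{dt}Q(\mathbf X+t\mathbf U)|_{t=0}$. Define

$$P^{(k)}_{\mathcal S}(\mathbf X)=\prod_{n\in\mathcal S}(1+\partial_{\mathbf K_n})\det(\mathbf X)^k. \tag{18}$$

For $\mathbf X\succ\mathbf 0$, define the Hermitian matrix $\boldsymbol\Gamma^{(k)}_{\mathcal S}(\mathbf X)$ by

$$\operatorname{tr}\big(\mathbf U\boldsymbol\Gamma^{(k)}_{\mathcal S}(\mathbf X)\big)=\frac1k\,\partial_{\mathbf U}\log P^{(k)}_{\mathcal S}(\mathbf X)\quad\text{for all Hermitian }\mathbf U.$$

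In particular, $\boldsymbol\Gamma^{(k)}_\emptyset(\mathbf X)=\mathbf X^{-1}$. For $n\notin\mathcal S$,

$$P^{(k)}_{\mathcal S\cup\{n\}}=P^{(k)}_{\mathcal S}\cdot\big(1+\partial_{\mathbf K_n}\log P^{(k)}_{\mathcal S}\big). \tag{19}$$

**Lemma 3.** *Let $P=P^{(k)}_{\mathcal S}$, $\mathbf X\succ\mathbf 0$ and $\mathbf U,\mathbf V\succeq\mathbf 0$.*

*(i) We have $P(\mathbf X)>0$ and $P(\mathbf X+t\mathbf V)=P(\mathbf X)\prod_r(1+a_rt)$ for some $a_r\ge0$.*

*(ii) The function $t\mapsto\partial_{\mathbf U}\log P(\mathbf X+t\mathbf V)$ is nonnegative, nonincreasing and convex on $t\ge0$.*

*Proof.* A real polynomial is *real stable* if it has no zero whose coordinates all lie in the open upper half-plane. We use three facts from [19], each for nonzero polynomials.

1. The polynomial $\det(\sum_iz_i\mathbf A_i)$ is real stable if all $\mathbf A_i\succeq\mathbf 0$ (Proposition 3.6).
2. Applying $1-\partial_{z_i}$, or fixing a variable at a real value, preserves real stability (Corollary 3.8 and Proposition 3.9).
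3. If $Q$ is real stable and positive on the nonnegative orthant, then $\partial_{z_i}\log Q$ is nonincreasing and convex in each coordinate there (Lemma 5.7).

Products preserve real stability. So does negating all the variables, and hence so does $1+\partial_{z_i}$.

Start from $\det(z_0\mathbf X+u\mathbf U+t\mathbf V+\sum_{n\in\mathcal S}z_n\mathbf K_n)^k$. Apply $\prod_n(1+\partial_{z_n})$, then set $z_0=1$ and all $z_n=0$. The result is $P(\mathbf X+u\mathbf U+t\mathbf V)$. Its coefficients are nonnegative by the Cauchy–Binet formula, and its constant term is at least $\det(\mathbf X)^k>0$. It is therefore real stable and positive for $u,t\ge0$.

Setting $u=0$ gives a polynomial whose roots are real and negative, which proves (i). The nonnegative coefficients and the third fact give (ii). ∎

The next lemma links the polynomial to the local receiver. It does not require commuting correlations.

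**Lemma 4.** *For $n\in\mathcal S$, let $\tau=\operatorname{tr}\big(\mathbf K_n\boldsymbol\Gamma^{(k)}_{\mathcal S\setminus\{n\}}(\mathbf B)\big)$. Then*

$$\rho_n(\mathbf p^{k,\mathcal S})\ge\frac{\tau}{1+2k\tau}.$$

*Proof.* See Appendix B. ∎

The following lemma links it to the centralized receiver.

**Lemma 5.** *Suppose $\mathbf B$ and all the $\mathbf K_n$ are diagonal. For every $\mathcal J\subseteq[N]$ and every antenna $i$,*

$$\mathbb E\Big[\Big(\mathbf B+\sum_{n\in\mathcal J}\mathbf g_n\mathbf g_n^H\Big)^{-1}\Big]_{ii}\le\big[\boldsymbol\Gamma^{(3)}_{\mathcal J}(\mathbf B)\big]_{ii}.$$

*Proof.* See Appendix C. ∎

We can now prove Theorem 1. A unitary change of basis at each AP makes all the correlation matrices diagonal and leaves $\gamma_n$ and $\rho_n$ unchanged. Since $\mathbf g_n$ is independent of the other channels, Lemma 5 gives

$$\mathbb E\gamma_n\le\operatorname{tr}\big(\mathbf K_n\boldsymbol\Gamma^{(3)}_{[N]\setminus\{n\}}(\mathbf B)\big).$$

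Lemma 4 with $k=3$ then gives (13).

By Jensen's inequality, $1/f_n\ge1+1/\mathbb E\gamma_n$. Thus $1/e_n=1+1/\rho_n\le1/f_n+6$. Multiplying by $w_n^2$ and summing gives (14). ∎

## Appendix B: Proof of Lemma 4

Put $\mathbf T=(\mathbf B+\sum_{i\in\mathcal S}q_i\mathbf K_i)^{-1}$ and $u_i=k\operatorname{tr}(\mathbf K_i\mathbf T)$. Since $q_i=\psi(u_i)$, direct substitution gives

$$q_iu_i<\tfrac12,\qquad q_i+\frac{q_iu_i}{1-q_iu_i}=1. \tag{20}$$

Label the clients of $\mathcal S$ as $1,\dots,m$, with the given client last. Let

$$P_i=P^{(k)}_{[i]},\qquad \mathbf B_i=\mathbf B+\sum_{i<i'\le m}q_{i'}\mathbf K_{i'},\qquad t_i=\partial_{\mathbf K_i}\log P_{i-1}(\mathbf B_i).$$

We show by induction on $i$ that

$$\partial_{\mathbf U}\log P_i(\mathbf B_i)\le k\operatorname{tr}(\mathbf U\mathbf T)\qquad\text{for all }\mathbf U\succeq\mathbf 0. \tag{21}$$

For $i=0$ this is an equality. Assume it holds for $i-1$.

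By Lemma 3(i), $P_{i-1}(\mathbf B_i+t\mathbf K_i)$ is proportional to $\prod_r(1+a_rt)$, where $a_r\ge0$ and $\sum_ra_r=t_i$. Since $\mathbf B_{i-1}=\mathbf B_i+q_i\mathbf K_i$,

$$\frac{t_i}{1+q_it_i}\le\sum_r\frac{a_r}{1+q_ia_r}=\partial_{\mathbf K_i}\log P_{i-1}(\mathbf B_{i-1})\le u_i.$$

Hence $t_i\le u_i/(1-q_iu_i)$, and (20) gives

$$q_i(1+t_i)\le1. \tag{22}$$

Let $\varphi(t)=\partial_{\mathbf U}\log P_{i-1}(\mathbf B_i+t\mathbf K_i)$. By Lemma 3(ii), $\varphi$ is convex and $\varphi'(0)\le0$. Using (19) and then (22),

$$\partial_{\mathbf U}\log P_i(\mathbf B_i)=\varphi(0)+\frac{\varphi'(0)}{1+t_i}\le\varphi(0)+q_i\varphi'(0)\le\varphi(q_i).$$

The induction hypothesis bounds $\varphi(q_i)$ by $k\operatorname{tr}(\mathbf U\mathbf T)$. This proves (21), and with it (22) for every $i$.

For the last client, $t_m=k\tau$. Put $r=q_m\operatorname{tr}(\mathbf K_m\mathbf T)$, so that $q_mu_m=kr$. By (20) and (22),

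$$k\tau\le\frac1{q_m}-1=\frac{kr}{1-2kr}.$$

Thus $r\ge\tau/(1+2k\tau)$.

Finally, $\mathbf p=\mathbf p^{k,\mathcal S}\le\mathbf s$ implies $\sigma^2\mathbf I+\sum_np_n\mathbf R_n\preceq\mathbf B+\sum_{i\in\mathcal S}q_i\mathbf K_i$. Therefore $\mathbf W(\mathbf p)\succeq\mathbf T$ and $\rho_m(\mathbf p)\ge r$. ∎

## Appendix C: Proof of Lemma 5

We first treat one antenna. Let $E_r$ denote the elementary symmetric polynomial of degree $r$.

**Lemma 6.** *Let $b>0$ and $\lambda_1,\dots,\lambda_m\ge0$. Let the $\zeta_j$ be independent unit exponentials. Then*

$$\mathbb E\frac1{b+\sum_j\lambda_j\zeta_j}\le\big(b^3+3b^2E_1(\boldsymbol\lambda)+6bE_2(\boldsymbol\lambda)+6E_3(\boldsymbol\lambda)\big)^{-1/3}. \tag{23}$$

*Proof.* Discard the zero $\lambda_j$. Both sides are homogeneous of degree $-1$ in $(b,\boldsymbol\lambda)$. We may therefore scale so that $b+\sum_j\omega_j=1$, where $\omega_j=\lambda_j/(1+\lambda_j)$. We show that the left side is then at most one and the right side at least one.

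The left side equals

$$\int_0^\infty(e^{-t})^b\prod_j\big((1+\lambda_jt)^{-1/\omega_j}\big)^{\omega_j}\,dt.$$

The functions $e^{-t}$ and $(1+\lambda_jt)^{-1/\omega_j}$ each integrate to one. Hölder's inequality bounds the integral by one.

For the right side, consider independent events whose probabilities $\omega'_j$ sum to one. We claim that

$$D(\boldsymbol\omega'):=6\Pr\{\text{exactly three occur}\}-\Pr\{\text{none occurs}\}\le0.$$

We follow the extremal argument of Hoeffding [23]. Among the maximizers of $D$ on the simplex, choose one with the largest $\sum_j(\omega_j')^2$. Suppose two positive coordinates differ. With their sum fixed, $D$ is affine in their product, and the product can move in both directions. So $D$ is constant along this segment. Moving the two coordinates apart then contradicts the choice of maximizer.

Thus the maximizer has $r$ coordinates equal to $1/r$ and the rest zero. If $r=1$, both probabilities vanish. If $r\ge2$, the ratio of the two terms of $D$ is $r(r-2)/(r-1)^2\le1$. This proves the claim.

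Apply the claim to the $\omega_j$ together with $r$ further probabilities equal to $b/r$. Dividing by the probability that no event occurs, we find that $6E_3\le1$ for the list consisting of $\boldsymbol\lambda$ and $r$ copies of $b/(r-b)$. Letting $r\to\infty$ shows that the polynomial in (23) is at most one. ∎

We now prove Lemma 5 by removing one antenna at a time. Write $\mathbf B=\operatorname{diag}(b_i)$. The matrix $\mathbf H$ with columns $\mathbf g_n$ has independent entries $H_{in}\sim\mathcal{CN}(0,\kappa_{in})$, where $\kappa_{in}=[\mathbf K_n]_{ii}$. For a set $I$ of antennas and a set $\mathcal J$ of clients, define

$$\mathbf A(I,\mathcal J)=\mathbf B_{I,I}+\mathbf H_{I,\mathcal J}\mathbf H_{I,\mathcal J}^H,\qquad \Delta(I,\mathcal J)=\det\mathbf A(I,\mathcal J),$$

$$Z(I,\mathcal J)=\prod_{n\in\mathcal J}\Big(1+\sum_{i\in I}\kappa_{in}\partial_{b_i}\Big)\prod_{i\in I}b_i^3.$$

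For $I=\emptyset$, both $\Delta$ and $Z$ equal one. The polynomial $Z$ is (18) with $k=3$, restricted to the antennas in $I$. We prove that, for $i\in I$ and $I'=I\setminus\{i\}$,

$$\mathbb E[\mathbf A(I,\mathcal J)^{-1}]_{ii}\le\Big(\frac{Z(I',\mathcal J)}{Z(I,\mathcal J)}\Big)^{1/3}\le\frac13\,\partial_{b_i}\log Z(I,\mathcal J). \tag{24}$$

Taking $I$ to be the set of all antennas gives the lemma.

*Step 1: The second inequality.* Expanding according to which clients differentiate $b_i$ gives

$$Z(I,\mathcal J)=\sum_{\mathcal C\subseteq\mathcal J,\ |\mathcal C|\le3}\beta_{\mathcal C}\,Z(I',\mathcal J\setminus\mathcal C),\qquad \beta_{\mathcal C}=\frac{3!\,b_i^{3-|\mathcal C|}}{(3-|\mathcal C|)!}\prod_{n\in\mathcal C}\kappa_{in}. \tag{25}$$

So $Z(I,\mathcal J)$ is cubic in $b_i$, with leading coefficient $Z(I',\mathcal J)$. By Lemma 3(i), adding $t$ to $b_i$ multiplies it by $\prod_{r=1}^3(1+a_rt)$ with $a_r\ge0$. Here $a_1a_2a_3=Z(I',\mathcal J)/Z(I,\mathcal J)$ and $a_1+a_2+a_3=\partial_{b_i}\log Z(I,\mathcal J)$. The arithmetic–geometric mean inequality gives the second inequality in (24).

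We prove the first inequality by induction on $|I|$, for all $\mathcal J$ at once. When $I'=\emptyset$, the argument below uses no hypothesis and gives the base case.

*Step 2: Averaging over antenna $i$.* Let $\mathbf r=\mathbf H_{\{i\},\mathcal J}$ and

$$\boldsymbol\Sigma=\big(\mathbf I+\mathbf H_{I',\mathcal J}^H\mathbf B_{I',I'}^{-1}\mathbf H_{I',\mathcal J}\big)^{-1}.$$

The Schur complement formula gives $[\mathbf A(I,\mathcal J)^{-1}]_{ii}=1/(b_i+\mathbf r\boldsymbol\Sigma\mathbf r^H)$.

The row $\mathbf r$ is independent of $\boldsymbol\Sigma$. Given $\boldsymbol\Sigma$, the quadratic form has the law of $\sum_j\lambda_j\zeta_j$. The $\lambda_j$ are the eigenvalues of $\mathbf D^{1/2}\boldsymbol\Sigma\mathbf D^{1/2}$, where $\mathbf D=\operatorname{diag}(\kappa_{in})_{n\in\mathcal J}$. Expansion in principal minors and Jacobi's complementary minor identity give

$$E_r(\boldsymbol\lambda)=\sum_{|\mathcal C|=r}\det\boldsymbol\Sigma_{\mathcal C,\mathcal C}\prod_{n\in\mathcal C}\kappa_{in},\qquad \det\boldsymbol\Sigma_{\mathcal C,\mathcal C}=\frac{\Delta(I',\mathcal J\setminus\mathcal C)}{\Delta(I',\mathcal J)}.$$

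Put $U_{\mathcal C}=(\det\boldsymbol\Sigma_{\mathcal C,\mathcal C})^{-1/3}$, with $U_\emptyset=1$. By Lemma 6, the conditional mean of $[\mathbf A(I,\mathcal J)^{-1}]_{ii}$ is at most $(\sum_{\mathcal C}\beta_{\mathcal C}U_{\mathcal C}^{-3})^{-1/3}$.

Up to a constant factor, this is a weighted power mean of exponent $-3$. It is therefore concave and nondecreasing in the variables $U_{\mathcal C}$. Jensen's inequality gives

$$\mathbb E[\mathbf A(I,\mathcal J)^{-1}]_{ii}\le\Big(\sum_{|\mathcal C|\le3}\beta_{\mathcal C}(\mathbb EU_{\mathcal C})^{-3}\Big)^{-1/3}. \tag{26}$$

*Step 3: Removing at most three clients.* Let $\mathcal C=\{n_1,\dots,n_c\}$ with $c\le3$, and put $\mathcal J_r=\mathcal J\setminus\{n_1,\dots,n_r\}$. Then $U_{\mathcal C}=\prod_{r=1}^cY_r^{1/3}$, where

$$Y_r=\frac{\Delta(I',\mathcal J_{r-1})}{\Delta(I',\mathcal J_r)}=1+\mathbf H_{I',\{n_r\}}^H\,\mathbf A(I',\mathcal J_r)^{-1}\,\mathbf H_{I',\{n_r\}}.$$

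Column $n_r$ is independent of $\mathbf A(I',\mathcal J_r)$. By the induction hypothesis and (19),

$$\mathbb EY_r\le1+\frac13\sum_{i'\in I'}\kappa_{i'n_r}\,\partial_{b_{i'}}\log Z(I',\mathcal J_r)\le\frac{Z(I',\mathcal J_{r-1})}{Z(I',\mathcal J_r)}.$$

The $Y_r$ are dependent. There are at most three of them, however, so Hölder's inequality needs only their first moments:

$$(\mathbb EU_{\mathcal C})^3\le\prod_{r=1}^c\mathbb EY_r\le\frac{Z(I',\mathcal J)}{Z(I',\mathcal J\setminus\mathcal C)}.$$

Substituting this in (26) and using (25) gives the first inequality in (24). ∎

## Appendix D: Proof of Theorem 2

Here $k=1$, and we omit the superscript. The next lemma replaces Gaussian interferers by randomly retained factors of (18).

**Lemma 7.** *Let $\mathcal S$ contain each client independently with probability $\pi/4$. For any $\mathbf X\succ\mathbf 0$ and $\mathcal J\subseteq[N]$,*

$$\mathbb E\Big(\mathbf X+\sum_{n\in\mathcal J}\mathbf g_n\mathbf g_n^H\Big)^{-1}\preceq\mathbb E_{\mathcal S}\,\boldsymbol\Gamma_{\mathcal S\cap\mathcal J}(\mathbf X).$$

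*Proof.* Fix a set $\mathcal C$, a client $n\notin\mathcal C$ and $\mathbf U\succeq\mathbf 0$. Put $\boldsymbol\Gamma=\boldsymbol\Gamma_{\mathcal C}(\mathbf X)$ and $\mathbf Q=-\partial_{\mathbf U}\boldsymbol\Gamma_{\mathcal C}(\mathbf X)$. Both are positive semidefinite by Lemma 3(ii).

The determinant is affine along rank-one directions, and so are its derivatives. Hence

$$P_{\mathcal C}(\mathbf X+t\mathbf g\mathbf g^H)=P_{\mathcal C}(\mathbf X)\,(1+t\,\mathbf g^H\boldsymbol\Gamma\mathbf g). \tag{27}$$

Applying $\partial_{\mathbf U}\log$ to (27) at $t=1$, and to (19), gives

$$\operatorname{tr}\big(\mathbf U\boldsymbol\Gamma_{\mathcal C}(\mathbf X+\mathbf g_n\mathbf g_n^H)\big)=\operatorname{tr}(\mathbf U\boldsymbol\Gamma)-\frac{\mathbf g_n^H\mathbf Q\mathbf g_n}{1+\mathbf g_n^H\boldsymbol\Gamma\mathbf g_n},$$

$$\operatorname{tr}\big(\mathbf U\boldsymbol\Gamma_{\mathcal C\cup\{n\}}(\mathbf X)\big)=\operatorname{tr}(\mathbf U\boldsymbol\Gamma)-\frac{\operatorname{tr}(\mathbf K_n\mathbf Q)}{1+\operatorname{tr}(\mathbf K_n\boldsymbol\Gamma)}.$$

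The form $\mathbf g_n^H\mathbf Q\mathbf g_n$ is $\operatorname{tr}(\mathbf K_n\mathbf Q)$ times a convex combination of unit exponentials. The square root of a unit exponential has mean $\sqrt\pi/2$. The Cauchy–Schwarz inequality and the concavity of the square root therefore give

$$\mathbb E\frac{\mathbf g_n^H\mathbf Q\mathbf g_n}{1+\mathbf g_n^H\boldsymbol\Gamma\mathbf g_n}\ge\frac{\big(\mathbb E\sqrt{\mathbf g_n^H\mathbf Q\mathbf g_n}\big)^2}{1+\operatorname{tr}(\mathbf K_n\boldsymbol\Gamma)}\ge\frac\pi4\,\frac{\operatorname{tr}(\mathbf K_n\mathbf Q)}{1+\operatorname{tr}(\mathbf K_n\boldsymbol\Gamma)}.$$

Since $\mathbf U\succeq\mathbf 0$ was arbitrary,

$$\mathbb E\,\boldsymbol\Gamma_{\mathcal C}(\mathbf X+\mathbf g_n\mathbf g_n^H)\preceq\frac\pi4\,\boldsymbol\Gamma_{\mathcal C\cup\{n\}}(\mathbf X)+\Big(1-\frac\pi4\Big)\boldsymbol\Gamma_{\mathcal C}(\mathbf X).$$

Start from $\boldsymbol\Gamma_\emptyset$, which is the matrix inverse. Apply this inequality to the clients of $\mathcal J$ in turn, each time conditioning on the remaining channels and on the earlier retention decisions. This proves the lemma. ∎

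Fix a client $n$ and take $\mathcal S$ independent of the channels. Put $\mathcal S'=\mathcal S\setminus\{n\}$ and $\tau=\operatorname{tr}(\mathbf K_n\boldsymbol\Gamma_{\mathcal S'}(\mathbf B))$. Condition on $\mathbf g_n$ and apply Lemma 7 with $\mathbf X=\mathbf B+\mathbf g_n\mathbf g_n^H$ and $\mathcal J=[N]\setminus\{n\}$. This gives

$$f_n\le\mathbb E\,\mathbf g_n^H\boldsymbol\Gamma_{\mathcal S'}(\mathbf B+\mathbf g_n\mathbf g_n^H)\,\mathbf g_n=\mathbb E\frac{\mathbf g_n^H\boldsymbol\Gamma_{\mathcal S'}(\mathbf B)\mathbf g_n}{1+\mathbf g_n^H\boldsymbol\Gamma_{\mathcal S'}(\mathbf B)\mathbf g_n}\le\mathbb E\frac{\tau}{1+\tau}.$$

The equality is the logarithmic derivative of (27) at $t=1$. The last step is Jensen's inequality in $\mathbf g_n$.

When $n\in\mathcal S$, Lemma 4 gives $\rho_n\ge\tau/(1+2\tau)$, so $e_n\ge\tau/(1+3\tau)$. The event $n\in\mathcal S$ is independent of $\tau$. Thus

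$$\mathbb E_{\mathcal S}\,e_n(\mathbf p^{1,\mathcal S})\ge\frac\pi4\,\mathbb E\frac\tau{1+3\tau}\ge\frac\pi{12}f_n,$$

which is (15).

By Carathéodory's theorem, the vector $(\mathbb E_{\mathcal S}e_n)_{n\in[N]}$ is a convex combination of the efficiency vectors of at most $N+1$ active sets. Give a set of weight $\omega$ exactly $\lceil22(N+1)\omega\rceil$ slots. This uses at most $23(N+1)$ slots, and any remaining slots stay idle. The average efficiency of client $n$ is at least

$$\frac{22}{23}\cdot\frac{\pi}{12}\,f_n\ge\frac{f_n}4.$$

Doing this for every $\mathbf s_j$ gives $\bar e_n\ge\bar f_n/4$. Then (16) follows from (7) and (10). ∎

## Appendix E: Proof of Theorem 3

Condition on $\boldsymbol\theta(t)$. The estimate $\hat{\mathbf u}(t)$ has mean $\nabla F(\boldsymbol\theta(t))$.

Replace $\operatorname{var}x_{n,j}$ in (11) by $\mathbb E|x_{n,j}|^2$. The resulting bound is affine and nondecreasing in these second moments, and it equals $\Lambda_{\rm loc}/J$ when they are all one. Each second moment averages to at most one over the $d/2$ symbols. Summing over the symbols and undoing the scaling gives

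$$\mathbb E\|\hat{\mathbf u}(t)-\nabla F(\boldsymbol\theta(t))\|^2\le V:=G^2\Lambda_{\rm loc}/J.$$

Since $\eta_t\le1/\mathcal L$, the exact gradient step is $(1-\mu\eta_t)$-Lipschitz. Projection is nonexpansive, and $\boldsymbol\theta^\star$ is fixed by the exact projected step. Hence $\delta_t=\mathbb E\|\boldsymbol\theta(t)-\boldsymbol\theta^\star\|^2$ satisfies $\delta_{t+1}\le(1-\mu\eta_t)^2\delta_t+\eta_t^2V$. Equivalently,

$$(t+\nu)^2\delta_{t+1}\le(t+\nu-1)^2\delta_t+V/\mu^2.$$

Summing over $t<T$ and using $\nu\ge1$ gives (17). ∎

## Appendix F: Proof of Theorem 4

*Part (i).* The $N\times N$ channel matrix is almost surely invertible. At a common power $s$, all clients have the same efficiency $f$, and $\hat x=(Nf)^{-1}\sum_n\hat x_n$ is unbiased, where the $\hat x_n$ are the MMSE estimates from Lemma 1. As $s\to\infty$, bounded convergence gives $f\to1$ and $\mathbb E|\hat x_n-x_n|^2\to0$, uniformly over input laws. Hence $\Lambda\to1/N$.

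Now take a distributed receiver and $\mathcal{CN}(0,1)$ symbols. The outputs of different slots are uncorrelated. Fix a slot, and put $m_{n,\ell}=\mathbb E[v_\ell^*y_\ell x_n^*]$ and $m_n=\sum_\ell m_{n,\ell}$. Since the channels of different APs are independent, the variance of the output of this slot is

$$\sum_n|m_n|^2+\sum_\ell\Big(\mathbb E|v_\ell^*y_\ell|^2-\sum_n|m_{n,\ell}|^2\Big).$$

Let $\phi_n$ be the efficiency (6) of client $n$ at a single AP. It is the same at every AP, and $\sum_n\phi_n\le1$. Silent clients may be omitted. The Bessel argument of Lemma 1 gives $\mathbb E|v_\ell^*y_\ell|^2\ge\sum_n|m_{n,\ell}|^2/\phi_n$. Also, $\sum_\ell|m_{n,\ell}|^2\ge|m_n|^2/N$. The variance of the slot is therefore at least

$$\sum_n\frac{|m_n|^2}{\chi(\phi_n)},\qquad \chi(\phi)=\frac{N\phi}{1+(N-1)\phi}.$$

The function $\chi$ is increasing and concave, so $\sum_n\chi(\phi_n)\le N\chi(1/N)=N^2/(2N-1)$. By unbiasedness, the $m_n$ sum to one over all clients and slots. The Cauchy–Schwarz inequality gives $\Lambda\ge(2N-1)/N^2$.

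*Part (ii).* Let $\mathcal S_\ell$ be the set of clients known to AP $\ell$. In a given slot, $\mathbf B$ is diagonal with entries $b_\ell=\sigma^2+\sum_{n\notin\mathcal S_\ell}s_n$. From (6),

$$f_n\le\min\Big\{1,\ \sum_{\ell:\,n\in\mathcal S_\ell}\frac{s_n}{b_\ell}\Big\}.$$

Put $a=S+\lceil\sqrt{SN}\rceil$. The $\min\{a,N\}$ clients with the highest powers contribute at most $a$ to $\sum_nf_n$. For any other client $n$, each AP lacks the channels of at least $a-S$ clients whose power is at least $s_n$. Thus $s_n/b_\ell\le1/(a-S)$. There are at most $SN$ known links, so

$$\sum_nf_n\le a+\frac{SN}{a-S}\le S+1+2\sqrt{SN}.$$

Lemma 1 and the Cauchy–Schwarz inequality give $\Lambda\ge1/\sum_n\bar f_n$, which proves the lower bound.

For the common pilot, use (9) with $\boldsymbol\Phi_{n,\ell}=1$ and $p_n=\sigma^2/N$. Then $\mathbf W_\ell=1/(2\sigma^2)$ and $\rho_n=1/2$, so (10) equals $3/N$. Here $c_n=2\sqrt{p_n}/N$. Each client sends the pilot $\sqrt{p_n}$, and each AP multiplies its observation by $2/N$. In Remark 1 this gives $\varepsilon=4\sigma^2/N^2$ and $\varepsilon\operatorname{tr}\mathbf W=2/N$. The total is at most $5/N$. ∎
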